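\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf The complexity of price-impact martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price-impact martingale optimal transport (PIMOT) lies between martingale optimal transport (MOT) and classical optimal transport (OT). For one asset, finitely supported marginals and a sum of one-period payoffs, both endpoints reduce to one linear program per period. We determine how much of this simplicity is lost under constant quadratic impact. First, up to a factor polynomial in the size of the instance, $\delta^{-1/2}$ inventory levels suffice to superhedge within $\delta$ of the optimal cost, and the exponent $1/2$ cannot be lowered. Exactly optimal superhedges may need exponentially many levels in the number of dates. Second, the price can be computed to accuracy $\delta$ in time $\delta^{-1/2}$, up to polynomial and logarithmic factors, and this exponent is optimal under the Strong Exponential Time Hypothesis. Finally, computing the price to a prescribed number of digits is PSPACE-hard and can be done in polynomial space. The lower bounds hold for portfolios of forward-start calls with identical uniform marginals.
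\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT), which goes back to Beiglb\"ock, Henry-Labord\`ere and Penkner~\cite{BHP} and Galichon, Henry-Labord\`ere and Touzi~\cite{GHT}, bounds the price of a claim $\Phi(X_0,\dots,X_N)$ over all martingales with given marginals $\mu_0,\dots,\mu_N$. Bayraktar, Deng, Huang and Norgilas~\cite{BDHN} charge a quadratic cost to each trade in the underlying and call the resulting problem price-impact MOT (PIMOT). For one asset, unit impact and square-integrable marginals, their duality gives the superhedging price as
\begin{equation}\label{eq:price}
 P(\Phi)=\max_{\Q\in\Pi(\mu)}\ \max_{M}\ \E_\Q\Bigl[\Phi-\frac12\sum_{i=0}^N(M_i-X_i)^2\Bigr],
\end{equation}
where $\Pi(\mu)$ is the set of path laws with the given marginals and $M$ ranges over $\Q$-martingales. They also show that the price tends to the MOT value for small impact and to the optimal transport (OT) value for large impact. Optimal couplings and superhedges for one period are constructed in~\cite{BDHN2}.

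Over several periods, the simplest claims are the additive ones,
\begin{equation}\label{eq:additive}
 \Phi(x)=\sum_{i=0}^{N-1}c_i(x_i,x_{i+1}).
\end{equation}
For these claims, both limits split into $N$ one-period problems; see \cite[Remark~4.6]{BDHN} for MOT. With finite supports, each of these is a small linear program, and the frictionless holding can be chosen as a function of the current price. Under impact, the proof of dual attainment in~\cite{BDHN} carries the previous holding as a second state variable. This variable is a real number, and the problem is convex in it. One might therefore hope that only a few of its values matter, or that the price can still be computed in polynomial time.

In this paper, we show that both hopes fail, and we find the exact power of the accuracy that the inventory costs. We work with one asset, constant impact, finite supports and additive claims. The size $s$ of an instance bounds the number of periods, the number of support points and the magnitude of prices and payoffs.

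Theorem~\ref{thm:levels}, our first main result, is unconditional. There is always a superhedge within $\delta$ of the optimal cost whose holding takes at most $3s^5\delta^{-1/2}$ values at each date. We construct instances showing that no bound $O(s^p\delta^{-\alpha})$ with $\alpha<1/2$ is possible. In some of these instances, every optimal superhedge takes exponentially many values in $N$, although the price takes only polynomially many.

Our second result, Theorem~\ref{thm:time}, concerns arbitrary algorithms. The price can be computed to accuracy $\delta$ in time $\delta^{-1/2}$, up to a factor polynomial in $s$, the input length and $\log(1/\delta)$. Under the Strong Exponential Time Hypothesis (SETH), the exponent $1/2$ is again optimal. Computing a prescribed number of digits is PSPACE-hard and possible in polynomial space. Thus the interpolation of~\cite{BDHN} joins two polynomial-time problems through PSPACE-hard ones. All the lower bounds hold for portfolios of forward-start calls, the contracts studied numerically in \cite[Section~5.1]{BDHN}, in markets with a single calibrated martingale law.

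For multimarginal OT, Altschuler and Boix-Adser\`a give polynomial-time algorithms when the interactions in the cost have bounded treewidth~\cite{AB2}, and prove NP-hardness for general pairwise interactions~\cite{AB1}. The interactions in \eqref{eq:additive} form a path. Engstr\"om, K\"allblad and Karlsson~\cite{EKK} use such a sequential structure to compute frictionless MOT with many dates. Our algorithm combines the ellipsoid approach of~\cite{AB2} with unbiased rounding, as in the dual quantization of~\cite{JP}; the main contribution is the lower bounds. Among earlier hardness results, Lam and Liu~\cite{LL} prove \#P-hardness of an adversarial call price in a market where the underlying takes exponentially many values. PSPACE-hardness is known for layers of compound options~\cite{BP} and for adapted transport between succinctly described processes~\cite{CD}. In our instances, the possible prices and the one-period payoffs are listed explicitly, and the difficulty comes from the impact alone.

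\textbf{Organization of the paper.} Section~\ref{sec:main} describes the market and states the two theorems. Section~\ref{sec:net} rewrites the price as a control problem on a network and embeds a class of networks, called circuits, in the market. Section~\ref{sec:circ} states that circuits can evaluate quantified Boolean sentences. The proofs are in Section~\ref{sec:proofs}.

\subsection{Notation}

We write $[K]:=\{1,\dots,K\}$, and $\conv f$ for the largest convex function below $f:\R\to\R$. The tangent to $m\mapsto m^2/2$ at $z$ is $\tau_z(m):=zm-z^2/2$. The letter $C$ denotes an absolute constant that may change from line to line. Algorithms are deterministic.

\section{Model and main results}\label{sec:main}

\subsection{The market}

An \emph{instance} consists of $N\geq1$, probability measures $\mu_0,\dots,\mu_N$ on $\R$ with finite supports $S_0,\dots,S_N$, and a claim \eqref{eq:additive} with Lipschitz functions $c_i$. Let $R\geq1$ be the least integer that bounds $|x|$ on each $S_i$ and $|c_i|$ on each $S_i\times S_{i+1}$. The \emph{size} of the instance is
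\[
 s:=\max\{N,R,|S_0|,\dots,|S_N|\}.
\]
An instance is \emph{flat} if every $\mu_i$ is the uniform law on the same set $S$ of consecutive integers. A flat instance is free of arbitrage by \cite[Proposition~2.7]{BDHN}, and its only calibrated martingale is constant in time.

A strategy consists of holdings $H_i$, $0\leq i<N$, each a Borel function of $X_0,\dots,X_i$. With $H_{-1}=H_N=0$ and $\Delta H_i:=H_i-H_{i-1}$, its gain is
\[
 G(H):=\sum_{i=0}^{N-1}H_i(X_{i+1}-X_i)-\frac12\sum_{i=0}^N(\Delta H_i)^2 .
\]
A \emph{superhedge} is a pair $(\varphi,H)$, where the $\varphi_i$ are continuous and of linear growth, such that $\sum_i\varphi_i(X_i)+G(H)\geq\Phi$ on $\R^{N+1}$. Its cost is $\sum_i\int\varphi_i\,d\mu_i$. We have set the impact coefficient to one. For a constant coefficient $\kappa>0$ the price is $P(\kappa\Phi)/\kappa$, so this is only a normalization.

We use two results from~\cite{BDHN}. By Theorem~2.2 there, the infimum of the costs of superhedges is \eqref{eq:price}, where $M$ is adapted to the price filtration. By Proposition~2.6 there and Step~1 of its proof, the infimum is attained by a superhedge with $|H_i|\leq r_i$, where $2r_i-r_{i-1}-r_{i+1}=2R$ and $r_{-1}=r_N=0$. Solving this system gives
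\begin{equation}\label{eq:Hbound}
 |H_i|\leq R(i+1)(N-i)\leq RN^2 .
\end{equation}

\subsection{Inventory levels of a superhedge}

A superhedge is \emph{$\delta$-optimal} if it costs at most $P(\Phi)+\delta$. Its number of \emph{levels} is the largest number of distinct values that a single holding $H_i$ takes on $S_0\times\dots\times S_i$. Without impact, $s$ levels suffice for exact optimality whenever the marginals are in convex order.

\begin{theorem}\label{thm:levels}
\begin{enumerate}
\item[\textup{(i)}] For every $\delta\in(0,1]$, every instance of size $s$ has a $\delta$-optimal superhedge with at most $3s^5\delta^{-1/2}$ levels.
\item[\textup{(ii)}] For all integers $K\geq2$ and $r\geq1$, there is a flat instance with $N=12r+5$ and $s\leq(rK)^C$ in which every $\delta$-optimal superhedge has at least $K^r$ levels, provided that
\[
 0\leq\delta\leq(2r)^{-Cr}K^{-2r-C}.
\]
\item[\textup{(iii)}] For $0\leq\alpha<1/2$ and $p\geq0$, the bound in \textup{(i)} cannot be replaced by $O(s^p\delta^{-\alpha})$, even for flat instances.
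\end{enumerate}
\end{theorem}

For $K=2$, part~(ii) gives instances of size $N^{C}$ in which every optimal superhedge has at least $2^{(N-5)/12}$ levels.

\subsection{Computing the price}

The price depends on $c_i$ only through its values on $S_i\times S_{i+1}$. In the next theorem, these values, the support points and their masses are rational numbers of total bit length $b$. The \emph{pricing problem} takes these data and $\delta\in\{1,\frac12,\frac14,\dots\}$, and asks for a number within $\delta$ of $P(\Phi)$. Recall that SETH~\cite{IP} asserts that there is no $\epsilon>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $n$ variables can be decided in time $O(2^{(1-\epsilon)n})$.

\begin{theorem}\label{thm:time}
\begin{enumerate}
\item[\textup{(i)}] The pricing problem can be solved in time $(s+b+\log(1/\delta))^C\delta^{-1/2}$.
\item[\textup{(ii)}] Assume SETH, and let $0\leq\alpha<1/2$ and $p\geq0$. The pricing problem cannot be solved in time $O\bigl((s+b+\log(1/\delta))^p\delta^{-\alpha}\bigr)$, even for flat instances.
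\item[\textup{(iii)}] The pricing problem can be solved in space $(b+\log(1/\delta))^C$. It is PSPACE-hard, by a reduction that produces flat instances of polynomial size.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm P=\mathrm{PSPACE}$, no method has running time polynomial in $s$, $b$ and $\log(1/\delta)$. The supports in our hard instances grow with the instance, and we make no claim about supports of bounded cardinality.

\begin{remark}[Forward-start calls]
The lower bounds in both theorems hold for finite linear combinations of the calls $(X_{i+1}-kX_i)^+$, $k>0$. Since $G$ depends only on price increments, we may translate a flat instance so that $S=\{n^2+1,\dots,n^2+n\}$. If $(n^2+j)/(n^2+l)=(n^2+j')/(n^2+l')$ with $j,l,j',l'\in[n]$, then $j+l'=j'+l$ and $jl'=j'l$. Hence $(j,l)=(j',l')$ or both ratios equal one. The ratio $y/x$ therefore determines $(x,y)\in S^2$ off the diagonal. It follows that $c_i(x,y)=c_i(x,x)+x\,\psi_i(y/x)$ on $S^2$ for a continuous piecewise affine $\psi_i$ that vanishes near $0$. The last term is a combination of forward-start calls. The first is static, so removing it changes the price by a known constant and does not affect the holdings.
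\end{remark}

\section{A network formulation}\label{sec:net}

A \emph{network} of depth $T$ has finite layers of nodes $V_T,\dots,V_0$, visited in this order. Each node $v$ has a \emph{centre} $a_v\in\R$. For $t\geq1$, each node $v\in V_t$ has at least one edge to $V_{t-1}$, and an edge $v\to w$ has a cost $c(v,w)\in\R$. We call $V_T$ the top layer.

A \emph{plan} is a random sequence $(v_t,M_t)_{t=T,\dots,0}$ with finitely many outcomes, such that $(v_t)$ follows the edges and $M$ is a martingale in the filtration generated by the sequence. Its cost is
\begin{equation}\label{eq:cost}
 \E\Bigl[\frac12\sum_{t=0}^T(M_t-a_{v_t})^2+\sum_{t=1}^Tc(v_t,v_{t-1})\Bigr].
\end{equation}
Plans starting in a lower layer are defined in the same way. Let $f_v(m)$ be the least cost of a plan starting at $(v,m)$. Then $f_v(m)=(m-a_v)^2/2$ on $V_0$, and conditioning on the first step gives
\begin{equation}\label{eq:rec}
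 f_v(m)=\frac12(m-a_v)^2+\conv\Bigl(\min_{w:\,v\to w}\{c(v,w)+f_w\}\Bigr)(m).
\end{equation}
This is convexification by martingale splitting, familiar from Aumann and Maschler~\cite{AM}. By induction, $f_v-m^2/2$ is finite and convex. The minimum in \eqref{eq:rec} is thus continuous and superlinear, so each value of its envelope is attained by a finite convex combination, and least costs are attained. We set $\val(v):=\min f_v$, and call a plan from $v$ \emph{optimal} if it costs $\val(v)$.

\begin{lemma}\label{lem:mart}
The martingale of any plan can be replaced, without increasing the cost, by a martingale $M$ adapted to the path $(v_t)$ with the following properties. If $|a_v|\leq R$ below the top layer, then
\[
 |M_t-a_{v_T}/(T+1)|\leq(2T+1)R\qquad\text{for all }t.
\]
If also $|a_{v_T}|\leq R$, then $|M_t|\leq(2T+1)R$ for all $t$.
\end{lemma}

An instance defines a network with layers $V_{N-i}=S_i$, in which the centres are the prices and every edge $x\to y$ from $S_i$ to $S_{i+1}$ is present with cost $-c_i(x,y)$. We index its plans by dates, write them as $(X_i,M_i)_{i=0}^N$, and call them \emph{calibrated} if $X_i$ has law $\mu_i$ for all $i$. By \eqref{eq:price} and Lemma~\ref{lem:mart},
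\begin{equation}\label{eq:calibrated}
 -P(\Phi)=\text{the least cost of a calibrated plan}.
\end{equation}

A \emph{circuit} is a network with one top node $o$, two nodes in $V_0$ with centres $1$ and $-1$, all other centres equal to $0$, and rational edge costs in $[-1,1]$. Its value $\val(o)$ involves no marginal constraints. The next result shows that it is nevertheless a price in a flat instance.

\begin{proposition}\label{prop:embed}
Consider a circuit of depth $T\geq2$ with at most $W$ nodes per layer. In time polynomial in $TW$ and the bit length of the circuit, one can compute a flat instance with $N=2T+1$ and $s\leq(TW)^C$ such that the following hold.
\begin{enumerate}
\item[\textup{(i)}] $P(\Phi)=-4\val(o)/|S|$.
\item[\textup{(ii)}] For every optimal plan $(v_t,M'_t)$ from $o$, there are a calibrated plan $(X,M)$ of least cost and an event of probability $1/|S|$, conditionally on which
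\[
 \sum_{i<2(T-t)}(M_i-X_i)\quad\text{has the law of}\quad2\sum_{t'>t}M'_{t'},\qquad0\leq t<T .
\]
\end{enumerate}
\end{proposition}

\section{Circuits that evaluate Boolean sentences}\label{sec:circ}

Fix $K\geq2$ and $r\geq1$. A \emph{test} is a function of $\xi\in[K]^r$ of the form $\mathbf 1\{\xi_k\in A\}$, where $A\subseteq[K]$ may be empty. A \emph{clause} is a disjunction of $r$ tests, one for each $k$. A \emph{sentence} is an expression
\[
 \mathsf Q_1\xi_1\cdots\mathsf Q_r\xi_r\ \beta(\xi),\qquad\mathsf Q_k\in\{\exists,\forall\},
\]
where $\beta$ is a conjunction of $J\geq1$ clauses.

\begin{proposition}\label{prop:circuit}
Consider a sentence in which $K=2$ or all quantifiers are existential. Set
\[
 T:=6r+2+3\lceil\log_2J\rceil,\qquad\rho:=8(100T^2K)^{-r},\qquad g:=4^{-T}\Bigl(\frac{\rho}{200T}\Bigr)^2 .
\]
In time $(TKJ)^C$, one can compute a circuit of depth $T$ with the following properties.
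\begin{enumerate}
\item[\textup{(i)}] If the sentence is true, then $\val(o)=0$. If it is false, then $\val(o)\geq g$.
\item[\textup{(ii)}] Suppose that $J=1$, all quantifiers are existential and all tests are identically true. Then there are numbers $\sigma_\xi$, $\xi\in[K]^r$, at mutual distances at least $\rho$, such that for each $\xi$ some optimal plan from $o$ satisfies $\sum_{t>r+1}M_t=-\sigma_\xi$ with probability at least $4^{-r}$.
\end{enumerate}
\end{proposition}

The construction assigns a point of the line to each word $\xi$. A single convex function $f_v$ stores one truth value at each of these $K^r$ points, according to whether it touches a prescribed line there. One step of \eqref{eq:rec} then acts on all the truth values at once. As in games against nature~\cite{Pap}, a choice gives a disjunction and a random step gives a conjunction. The points are about $K^{-r}$ apart and the gaps are about $K^{-2r}$, which is the origin of the exponent $1/2$. The envelope in \eqref{eq:rec} is essential. Without it, the recursion is a parametric shortest path problem, whose value on $n$ nodes has only $n^{O(\log n)}$ pieces~\cite{Gus}.

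\section{Proofs}\label{sec:proofs}

We first deduce the theorems from the statements of Sections~\ref{sec:net} and~\ref{sec:circ}, and then prove those statements.

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
(i) Let $(\varphi,H^*)$ be an optimal superhedge satisfying \eqref{eq:Hbound}, and put $B:=RN^2$. For $x\in S_i$ and $h\in\R$, define $U_N(x,h):=h^2/2-\varphi_N(x)$ and
\[
 U_i(x,h):=\min_{|v|\leq B}\Bigl\{\frac12(v-h)^2-\varphi_i(x)+\max_{y\in S_{i+1}}\bigl[c_i(x,y)-v(y-x)+U_{i+1}(y,v)\bigr]\Bigr\}.
\]
These functions are convex in $h$. Following $H^*$ against the maximizing choices of $y$ shows that $U_0(x,0)\leq0$.

Let $v_i(x,\hat h)$ be the minimizer at $\hat h$. For this choice of $v$, the expression in braces is a parabola in $h$ with second derivative one. It lies above $U_i(x,\cdot)$ and touches it at $\hat h$. By convexity, its tangent at $\hat h$ lies below $U_i(x,\cdot)$. The parabola therefore exceeds $U_i(x,h)$ by at most $(h-\hat h)^2/2$.

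Set $\eta:=\sqrt{8\delta/N}$ and $H_i:=v_i(X_i,\hat H_{i-1})$, where $\hat h$ now denotes a multiple of $\eta$ nearest to $h$. Summing the last estimate along a path in $\prod_iS_i$ gives
\[
 \Phi-\sum_i\varphi_i(X_i)-G(H)\leq U_0(X_0,0)+N\eta^2/8\leq\delta .
\]
We add $\delta$ in cash. The holding $H_i$ takes at most $|S_i|(2B/\eta+2)\leq3s^5\delta^{-1/2}$ values. Off the supports, we use the holdings of the path obtained by projecting each $X_i$ to a nearest point of $S_i$. Since $H$ is bounded and $\Phi$ is Lipschitz, the inequality extends to all paths if we take a Lipschitz extension of $\varphi_i|_{S_i}$ and add a large multiple of $\dist(\cdot,S_i)$. This does not change the cost.

(ii) Apply Proposition~\ref{prop:embed} to the circuit of Proposition~\ref{prop:circuit}(ii). Here $T=6r+2$, so $N=12r+5$ and $s\leq(rK)^C$. Let $(\varphi,H)$ be $\delta$-optimal and let $(X,M)$ be any calibrated plan of least cost. Summation by parts gives
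\[
 G(H)=\sum_{i<N}H_i(M_{i+1}-M_i)+\frac12\sum_{i=0}^N(M_i-X_i)^2-\frac12\sum_{i=0}^N(\Delta H_i-M_i+X_i)^2 .
\]
The first sum has mean zero. Taking expectations in the superhedging inequality and using \eqref{eq:calibrated}, we obtain $\E\sum_i(\Delta H_i-M_i+X_i)^2\leq2\delta$. With $i_*:=2(T-r-1)-1$, the Cauchy--Schwarz inequality yields
\[
 \E\Bigl[\Bigl(H_{i_*}-\sum_{i\leq i_*}(M_i-X_i)\Bigr)^2\Bigr]\leq2N\delta .
\]
For each $\xi\in[K]^r$, the two propositions provide such a plan in which the inner sum equals $-2\sigma_\xi$ with probability at least $4^{-r}/|S|$. If $\delta\leq\rho^2/(4^{r+1}N|S|)$, then $H_{i_*}$ takes a value at distance less than $\rho$ from $-2\sigma_\xi$. These $K^r$ points are at least $2\rho$ apart, so there are at least $K^r$ levels. Finally, $T\leq8r$ gives $\rho^2/(4^{r+1}N|S|)\geq(2r)^{-Cr}K^{-2r-C}$.

(iii) Take the largest $\delta$ allowed in (ii). For fixed $r$, we have $s^p\delta^{-\alpha}=O(K^{2\alpha r+C(p+1)})$. This is $o(K^r)$ as $K\to\infty$ once $(1-2\alpha)r>C(p+1)$.
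\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
(i) Choose a power of two $\eta$ with $\sqrt\delta<(N+1)\eta\leq2\sqrt\delta$. Call a plan a \emph{grid plan} if its martingale takes values in
\[
 \mathbb G:=\eta\mathbb Z\cap[-3(N+1)R,\,3(N+1)R].
\]
Take a calibrated plan of least cost with $|M_i|\leq(2N+1)R$, as permitted by Lemma~\ref{lem:mart}. Round $M_0$ and each increment of $M$ to a neighbouring multiple of $\eta$, without bias and with independent randomization. The result is a calibrated grid plan. Given $(X,M)$, the error in $M_i$ has mean zero and variance at most $(i+1)\eta^2/4$. The cost thus increases by at most $(N+1)^2\eta^2/8\leq\delta/2$.

For probability vectors $\nu_i$ on $S_i$, let $\Psi(\nu)$ be the least cost of a grid plan with marginals $\nu=(\nu_i)$. We have shown that $|P(\Phi)+\Psi(\mu)|\leq\delta/2$. As the value of a finite linear program, $\Psi$ is convex and polyhedral. The choice $M=0$ and the bound on the payoffs show that $|\Psi|\leq A:=NR+(N+1)R^2$. For $\varphi\in\prod_i\R^{S_i}$, set
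\[
 F(\varphi):=\max_\nu\{\langle\varphi,\mu-\nu\rangle-\Psi(\nu)\}.
\]
The function $F$ is convex and $F\geq-\Psi(\mu)$, with equality when $-\varphi$ is a subgradient of $\Psi$ at $\mu$. Normalize such a $\varphi$ by $\int\varphi_i\,d\mu_i=0$. Replacing only $\mu_i$ by the point mass at $x$ in the subgradient inequality gives $\varphi_i(x)\geq-2A$, and then the normalization gives $\varphi_i(x)\leq2A/\mu_i(\{x\})$. Thus $F$ has a minimizer in a known cube of polynomial bit length.

By \cite[Theorem~4.3.13]{GLS}, the minimum of a finite convex function with a minimizer in a given cube can be approximated within $\delta/2$ from an oracle for its approximate values. The number and length of the queries and the remaining work are polynomial in the dimension, the bit length of the cube and $\log(1/\delta)$. It remains to evaluate $F$.

The number $\langle\varphi,\mu\rangle-F(\varphi)$ is the least cost of a grid plan with free marginals, when a visit to $x\in S_i$ costs an additional $\varphi_i(x)$. It is given by \eqref{eq:rec} restricted to $\mathbb G$, with these extra terms. The lower convex hull of a function on $\mathbb G$ takes $O(|\mathbb G|)$ arithmetic operations. We round the values after each date. The recursion does not expand uniform distances, so the rounding errors add and polynomially many bits suffice. Since $|\mathbb G|\leq Cs^3\delta^{-1/2}$, the bound follows.

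(ii) We group the variables into blocks, as is usual in reductions from SETH; see~\cite{PW}. Fix $r$ and consider a $k$-CNF formula in $n$ variables, where we may assume that $r$ divides $n$. It has $J\leq(2n+1)^k$ distinct clauses. Split the variables into $r$ equal blocks and identify the assignments of a block with $[K]$, $K:=2^{n/r}$. Satisfiability is then a sentence with existential quantifiers.

Propositions~\ref{prop:circuit} and~\ref{prop:embed} give a flat instance whose price is $0$ if the formula is satisfiable and at most $-4g/|S|$ otherwise. An accuracy $\delta\in(g/(2|S|),g/|S|]$ distinguishes the two cases. For fixed $r$ and $k$, we have $T=O(\log n)$. Hence $s+b$ and the time of the reduction are at most $K^Cn^{O(1)}$, and $1/\delta\leq2^{2n}K^Cn^{O(1)}$. An algorithm as in (ii) would decide satisfiability in time
\[
 2^{(2\alpha+C(p+1)/r)n}\,n^{O(1)} .
\]
For large $r$, chosen independently of $k$, this contradicts SETH.

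(iii) An entry of the recursion in (i) is an explicit term plus a minimum of convex combinations of two entries from the next date. We can recompute these entries when needed instead of storing them. The recursion has depth $N$, and indices and rounded values have polynomially many bits in $b+\log(1/\delta)$. This gives the space bound.

Deciding a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete~\cite{SM}. Such a formula is a sentence with $K=2$. The two propositions produce in polynomial time a flat instance of polynomial size, with price $0$ if the formula is true and at most $-4g/|S|$ otherwise. Since $\log(|S|/g)$ is polynomial, the pricing problem is PSPACE-hard.
\end{proof}

\subsection{Proofs for Section~\ref{sec:net}}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $\E_t$ be the conditional expectation given $v_T,\dots,v_t$. The process $\E_t[M_t]$ is a martingale in the path filtration, and by Jensen's inequality it costs no more than $M$. For a martingale in this filtration, put $D_T:=M_T$ and $D_t:=M_t-M_{t+1}$, and let $A_t:=(a_{v_t}+\dots+a_{v_0})/(t+1)$. Orthogonality of the increments gives
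\[
 \E\sum_{t=0}^T\Bigl(\frac12M_t^2-M_ta_{v_t}\Bigr)=\sum_{t=0}^T(t+1)\,\E\Bigl[\frac12D_t^2-D_tA_t\Bigr].
\]
This is minimized by $D_T=\E_T[A_T]$ and $D_t=\E_t[A_t]-\E_{t+1}[A_t]$ for $t<T$. Then $|D_T-a_{v_T}/(T+1)|\leq R$ and $|D_t|\leq2R$ for $t<T$. If $|a_{v_T}|\leq R$, then also $|D_T|\leq R$.
\end{proof}

\begin{lemma}\label{lem:edges}
Add nodes and edges to a network of depth $T$ whose edge costs lie in $[-B,B]$. Let $v$ be an old top node, and suppose that the centres of $v$ and of all nodes below the top layer lie in $[-R,R]$. If every new edge costs at least $2(T+1)^3R^2+2TB$, then $\val(v)$ is unchanged.
\end{lemma}

\begin{proof}
Take an optimal plan from $v$ in the enlarged network with $|M_t|\leq(2T+1)R$. When it first chooses a new edge, follow instead a fixed path of old edges to the end, and keep $M$. The modified process is adapted to the original filtration, so it is a plan in the old network. On a modified path, each of the $T+1$ quadratic terms increases by at most $2(T+1)^2R^2$, and the cost of old edges increases by at most $2TB$. At least one new edge is saved, so the total cost does not increase.
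\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Call a network \emph{balanced} if there is a family of optimal plans, one from each top node, whose probabilities of visiting any given node add up to one. Suppose that the network of a flat instance is balanced. The uniform mixture of the family is then calibrated, and it has least cost among plans with a uniform first node. By \eqref{eq:calibrated},
\begin{equation}\label{eq:balanced}
 -P(\Phi)=\frac1{|S|}\sum_{v\text{ top}}\val(v).
\end{equation}
We make the circuit balanced by adding mass that fills whatever capacity an optimal plan leaves unused. We then turn the nodes into distinct prices.

\noindent\emph{Step 1.} Add nodes with centre $0$ and one outgoing edge of cost $0$ until each of the layers $1,\dots,T-1$ has $W$ nodes. Take a second copy of the circuit that shares the layer $V_0$, with the two nodes of $V_0$ interchanged. Its top node $o'$ has $\val(o')=\val(o)$, by the symmetry $M\mapsto-M$. Call the $2W$ nodes in each of the layers $1,\dots,T-1$ \emph{inner}. Set
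\[
 n:=2W-2,\qquad L:=8T^2(T+1)^3+2T,\qquad Z:=(T+1)\bigl(16T^3(T+1)+TL+T\bigr).
\]
Add $n$ \emph{relays} with centre $2(t+1)$ to each layer $t<T$, and $n$ \emph{sinks} with centre $0$ to layer $0$. Add two groups of $n$ \emph{sources} with centre $Z$ to layer $T$. Every layer now has $2n+2$ nodes. Between consecutive layers, add all edges of the following kinds, each with cost $L$:
\begin{itemize}
\item from an inner node or a source of the first group to a relay;
\item from a relay or a source of the second group to an inner node or a sink.
\end{itemize}
By Lemma~\ref{lem:edges} with $R=2T$ and $B=1$, the values of $o$ and $o'$ are unchanged.

Fix a source and call a path from it \emph{regular} if it uses only new edges. A regular path visits relays in the layers $T-1,T-3,\dots$ for the first group, and in the layers $T-2,T-4,\dots$ for the second. Its centres $a_t^*$ depend only on the group, and its edges cost $TL$ in total. With the constant martingale $m^*:=\sum_ta_t^*/(T+1)$, every random regular path costs
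\[
 J^*:=TL+\frac12\sum_t(m^*-a_t^*)^2 .
\]
We claim that $J^*$ is the value of the source.

No path visits relays in consecutive layers. Hence any path from the source visits at most as many relays as a regular path, and its $j$th relay lies in a layer no higher than the $j$th relay of a regular path. If the relay layers coincide, the path is regular. Otherwise the sum of its relay centres is smaller by at least $2$, while its last node gains at most $1$. The centres $a_t$ of an irregular path therefore satisfy $\sum_t(a_t^*-a_t)\geq1$.

Take an optimal plan from the source with $|M_t-Z/(T+1)|\leq2T(2T+1)$, as in Lemma~\ref{lem:mart}, and write
\[
 \frac12\sum_t(M_t-a_t)^2=\frac12\sum_t(M_t-a_t^*)^2+\sum_{t<T}(a_t^*-a_t)\Bigl(M_t-\frac{a_t+a_t^*}2\Bigr).
\]
Since $\E[M_t]$ is constant, the first term on the right has expectation at least $J^*-TL$ by Jensen's inequality. On a regular path, the last sum vanishes. On an irregular path, it is at least
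\[
 \frac Z{T+1}-T\cdot4T\cdot4T(T+1)=TL+T,
\]
and the edges cost at least $-T$. In both cases, the last sum and the edge costs add up to at least $TL$. This proves the claim.

\noindent\emph{Step 2.} We check that this network is balanced. Use any optimal plan of the circuit from $o$ and its mirror image from $o'$. Let $\pi(v)$ be the sum of their probabilities of visiting $v$. Then $\pi(v)=1$ at the two original nodes of $V_0$. At inner nodes $\pi(v)\leq1$, and the numbers $1-\pi(v)$ add up to $n$ in each layer.

From each source, use the martingale $m^*$ and a regular path whose nodes are chosen independently. Relays and sinks are chosen uniformly, and an inner node $v$ is chosen with probability $(1-\pi(v))/n$. These plans are optimal by Step~1. In each layer below the top, one group of sources fills the relays and the other fills the inner nodes or the sinks. Every node thus receives total mass one.

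\noindent\emph{Step 3.} Number the nodes of each layer by $j\in[2n+2]$ and put $D:=2Z+1$. Replace the $j$th node $v$ by two successive nodes with centres $a_v+jD$ and $a_v-jD$, joined by one edge of cost $-(jD)^2$. Double the costs of the previous edges. Since
\[
 \tfrac12(m-a_v-jD)^2+\tfrac12(m-a_v+jD)^2-(jD)^2=(m-a_v)^2,
\]
the recursion \eqref{eq:rec} assigns the function $2f_v$ to the first of the two nodes. The plans of Step~2 remain optimal if $M$ is kept constant across each pair.

The depth is now $N=2T+1$. In each layer, the centres are distinct elements of
\[
 S:=\mathbb Z\cap[-(2n+3)D,\,(2n+3)D].
\]
Add a node for each unused element of $S$ in each layer, and join the added nodes of consecutive layers by a perfect matching of cost $0$. From an added top node there is only one path $(x_i)$, and the value is $\frac12\min_m\sum_i(m-x_i)^2$. Finally, add all missing edges with the cost given by Lemma~\ref{lem:edges}. The result is the balanced network of a flat instance, and all its centres and costs are at most $(TW)^C$ in absolute value.

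The sum in \eqref{eq:balanced} equals $4\val(o)$ plus the explicit values of the other top nodes. Adding a constant to $c_0$ cancels the latter and proves (i). For (ii), take the event that the mixture starts at $o$. On this event, the two prices that replace a layer $t\geq1$ add up to zero, and the martingale equals $M_t'$ at both dates.
\end{proof}

\subsection{Proofs for Section~\ref{sec:circ}}

Fix $K$, $r$ and $T$ as in Proposition~\ref{prop:circuit}. We build the circuit from layer $0$ upwards, and call its nodes in positive layers \emph{gates}.

\subsubsection{Local coordinates and templates}

For $0\leq k\leq r$ and $0\leq t\leq T$, set
\[
 \omega_k:=\tfrac12(100T^2K)^{-k},\qquad\rho_k:=16\omega_k,\qquad e_k:=\frac{\omega_k}{6T},\qquad g_t:=4^{-t}\,\frac{e_r^2}2 .
\]
Then $\rho_r=\rho$, $g_T\geq g$ and
\begin{equation}\label{eq:scales}
 TK\rho_{k+1}\leq e_k,\qquad0\leq k<r .
\end{equation}
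To each word $\xi$ of length at most $r$, we attach a point $z_\xi$ and affine functions $\ell_\xi^t$. They vanish for the empty word. For $\xi\in[K]^k$, $j\in[K]$ and $\zeta_j:=j\rho_{k+1}$, let
\[
 z_{\xi j}:=z_\xi+\zeta_j,\qquad\ell^t_{\xi j}(m):=\ell_\xi^t(m)+\bigl(t-k-\tfrac12\bigr)\tau_{\zeta_j}(m-z_\xi).
\]
The identity $\tau_z(m)+\tau_\zeta(m-z)=\tau_{z+\zeta}(m)$ shows by induction that $\ell_\xi^{t+1}=\ell_\xi^t+\tau_{z_\xi}$. For a node $v$ in layer $t$, define
\[
 F_\xi^v(u):=(f_v-\ell_\xi^t)(z_\xi+u).
\]
Adding a common affine function commutes with minima and convex envelopes. For every gate $v$ and every word $\xi$, \eqref{eq:rec} therefore becomes
\begin{equation}\label{eq:local}
 F_\xi^v(u)=\frac{u^2}2+\conv\Bigl(\min_{w:\,v\to w}\{c(v,w)+F_\xi^w\}\Bigr)(u).
\end{equation}
Thus the recursion has the same form for all words. For $v$ in layer $t$ and $\xi\in[K]^k$, the definitions also give
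\begin{equation}\label{eq:change}
 F_\xi^v(u)=F^v_{\xi j}(u-\zeta_j)+\bigl(t-k-\tfrac12\bigr)\tau_{\zeta_j}(u).
\end{equation}

\begin{lemma}\label{lem:template}
Let $\gamma_1,\dots,\gamma_r:[K]\to\{0,g_0\}$, and put $\Gamma(\xi):=\sum_{i\leq k}\gamma_i(\xi_i)$ for $\xi\in[K]^k$. For $0\leq k\leq r$ and rational $\theta$ with $|\theta|\leq\omega_k$, one can build a gate $v$ in layer $k+1$, using at most $2K$ gates in each lower layer, such that for every $\xi\in[K]^k$,
\[
 F_\xi^v(u)\geq\Gamma(\xi)+\theta u+\frac{u^2}2\quad\text{for all }u\in\R,\quad\text{with equality if }|u|\leq\omega_k .
\]
\end{lemma}

We call such a gate a \emph{template} of order $k$ and tilt $\theta$.

\begin{proof}
For $k=0$, give the edge to the node with centre $\pm1$ the cost $\pm\theta+\theta^2/2$. The line $\theta u$ is tangent to the two resulting parabolas at $\theta\pm1$. The envelope in \eqref{eq:local} is therefore at least $\theta u$, with equality on $[\theta-1,\theta+1]\supseteq[-\frac12,\frac12]$.

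To pass from $k$ to $k+1$, write $\omega:=\omega_{k+1}$ and let $|\theta|\leq\omega$. For $j\in[K]$, define
\begin{gather*}
 \lambda_j(u):=\tfrac12\tau_{\zeta_j}(u)+\theta(u-\zeta_j)+\gamma_{k+1}(j),\qquad p_j^\pm:=\zeta_j+\theta\pm2\omega,\\
 Q_j^\pm(u):=\lambda_j(u)+\tfrac12(u-p_j^\pm)^2 .
\end{gather*}
Then $Q_j^\pm(u)=Q_j^\pm(0)+\theta_j^\pm u+u^2/2$, where $\theta_j^\pm:=-\zeta_j/2\mp2\omega$ does not depend on $\theta$. By \eqref{eq:scales}, both $|\theta_j^\pm|$ and $|p_j^\pm|$ are at most $\omega_k$. Join the new gate $v$ to the $2K$ templates of order $k$ with tilts $\theta_j^\pm$, at costs $Q_j^\pm(0)$. These $2K$ templates serve all values of $\theta$, which gives the bound on the number of gates.

Every parabola $Q_i^\pm$ lies above every line $\lambda_j$. This is clear for $i=j$. For $i\neq j$, put $d:=\zeta_j-\zeta_i$ and $y:=u-p_i^\pm$. Since $|d|\geq16\omega$ and $g_0\leq\omega^2$,
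\begin{align*}
 Q_i^\pm(u)-\lambda_j(u)&=\frac{y^2}2-\frac{dy}2+\frac{d^2}4+\frac d2(\theta\mp2\omega)+\gamma_{k+1}(i)-\gamma_{k+1}(j)\\
 &\geq\frac{d^2}8-\frac32|d|\omega-\omega^2\geq0 .
\end{align*}
Fix $\xi\in[K]^k$. By the induction hypothesis, the envelope in \eqref{eq:local} is at least $\Gamma(\xi)+\lambda_j$. Equality holds at $p_j^-$ and $p_j^+$, hence between them, and in particular for $|u-\zeta_j|\leq\omega$. Apply \eqref{eq:change} with $t=k+1$ to the templates of order $k$. It shows that the envelope for the word $\xi j$ is at least $\Gamma(\xi j)+\theta u$, with equality for $|u|\leq\omega$. Now \eqref{eq:local} for $\xi j$ gives the claim.
\end{proof}

\subsubsection{Storing and combining truth values}

Let $\beta:[K]^k\to\{0,1\}$. A gate $v$ in layer $t$ \emph{stores $\beta$ at $(p,\sigma)$} if there is a constant $a$, called its offset, such that for every $\xi\in[K]^k$,
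\begin{equation}\label{eq:store}
 F_\xi^v(u)\geq a+\sigma u+\tfrac14(u-p)^2+g_t(1-\beta(\xi))\qquad\text{for all }u\in\R,
\end{equation}
with equality at $u=p$ whenever $\beta(\xi)=1$. The storage is \emph{standard} if $p=\sigma=a=0$.

\begin{lemma}\label{lem:split}
Let gates $v_1,v_2$ in layer $t<T$ store $\beta_1,\beta_2:[K]^k\to\{0,1\}$ at $(p_1,\sigma)$ and $(p_2,\sigma)$, with offsets $a_1,a_2$ and $|p_1-p_2|\geq2e_r$. Let $p=\alpha p_1+(1-\alpha)p_2$, where either $\alpha=\frac12$, or $\alpha\in[\frac12,1]$ and $\beta_2\equiv1$. Then the gate $v$ with edges to $v_i$ of costs $p^2/2-a_i$ stores $\beta_1\wedge\beta_2$ at $(p,\sigma+p)$, with offset $0$.
\end{lemma}

\begin{proof}
Fix $\xi$, and let $E$ be the convex envelope of $u\mapsto\min_i\{F_\xi^{v_i}(u)-a_i-\sigma u\}$. Then $E\geq0$, and \eqref{eq:local} gives
\[
 F_\xi^v(u)=(\sigma+p)u+\tfrac12(u-p)^2+E(u).
\]
If both truth values are $1$, then $E$ vanishes at $p_1$ and $p_2$, hence at $p$. Otherwise we may assume that $\beta_1(\xi)=0$, using symmetry if $\alpha=\frac12$. Put $\eta:=g_t/(p_2-p_1)$. The affine function $\eta(p_2-u)-\eta^2$ lies below both $(u-p_2)^2/4$ and $g_t+(u-p_1)^2/4$, and therefore below $E$. Since $\eta(p_2-p)=\alpha g_t$,
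\[
 E(u)+\tfrac14(u-p)^2\geq\alpha g_t-\eta^2-\eta(u-p)+\tfrac14(u-p)^2\geq\alpha g_t-2\eta^2 .
\]
As $(p_2-p_1)^2\geq8g_t$, the right-hand side is at least $g_t/4=g_{t+1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
We describe four operations on gates in layers $t\geq r+1$. The first three act on gates that store functions on $[K]^k$.

\noindent\emph{Move.} Suppose that $v$ stores $\beta$ at $(p,\sigma)$ and that $|p|,|\sigma|,|p'|\leq e_k$. We store $\beta$ at $(p',\sigma+p')$ one layer higher. Put $q:=3e_k$ if $p'\geq p$, and $q:=-3e_k$ otherwise. Then $|q-p|\geq2e_k$ and $p'=\alpha p+(1-\alpha)q$ with $\alpha\in[\frac12,1]$. Take a template of order $k$ with $\Gamma=0$ and tilt $\theta:=\sigma-(t-k)q$, which satisfies $|\theta|\leq\omega_k$. Raise it to layer $t$ by a chain of gates, each with a single edge of cost $0$. The last gate $w$ of this chain satisfies
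\[
 F_\xi^w(u)\geq\theta u+\frac{t-k}2u^2=-\frac{t-k}2q^2+\sigma u+\frac{t-k}2(u-q)^2,
\]
with equality at $q$. Thus $w$ stores the constant $1$ at $(q,\sigma)$, and Lemma~\ref{lem:split} applies to $v$ and $w$.

\noindent\emph{Disjunction.} Join a new gate at cost $0$ to one or more gates with standard storage. The envelope in \eqref{eq:local} is nonnegative. It vanishes at $0$ if some stored value is $1$, and it is at least $g_t$ if all are $0$. The new gate therefore stores the disjunction in standard form. With one edge, this operation copies a stored function to the next layer.

\noindent\emph{Conjunction.} Given two gates with standard storage, move the first to $(e_k,e_k)$ and then to $(-e_k,0)$. Move the second to $(-e_k,-e_k)$ and then to $(e_k,0)$. Lemma~\ref{lem:split} with $\alpha=\frac12$ stores the conjunction in standard form. This takes three layers.

\noindent\emph{Substitution.} Suppose that $v$ stores $\beta:[K]^{k+1}\to\{0,1\}$ in standard form, and fix $j\in[K]$. By \eqref{eq:change}, the same gate stores $\xi\mapsto\beta(\xi j)$ on $[K]^k$ at $(\zeta_j,\sigma)$, where $\sigma:=(t-k-\frac12)\zeta_j$. Both coordinates lie in $[0,e_k]$ by \eqref{eq:scales}. Moves to $(-\sigma,0)$ and then to $(0,0)$ make the storage standard. This takes two layers.

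(i) A test $\mathbf 1\{\xi_k\in A\}$ is stored in standard form in layer $r+1$ by the template of order $r$ and tilt $0$ with $\gamma_k=g_0\mathbf 1_{[K]\setminus A}$ and all other $\gamma_i$ zero. One more layer stores the clauses. Repeat clauses until their number is a power of two. A binary tree of conjunctions then stores their conjunction after $3\lceil\log_2J\rceil$ further layers.

We eliminate the quantifiers in the order $\mathsf Q_r,\dots,\mathsf Q_1$. For each, we first substitute all $K$ values of the last letter. For $\exists$, we take the disjunction and copy it twice. For $\forall$, where $K=2$, we take the conjunction. Each quantifier uses five layers, so we arrive at a single gate $o$ in layer $T$. It stores the truth value of the sentence in standard form. For the empty word $F^o=f_o$, and (i) follows from \eqref{eq:store} and $g_T\geq g$.

We have used $O(rJ+rK)$ templates and operations, each with $O(KT)$ gates. The edges leaving layer $1$ cost at most $5/8$ in absolute value. By the formulas above, every other cost is a sum of at most four terms of absolute value at most $1/4$. All costs are explicit rational numbers with $O(r\log(TK))$ bits. The network is thus a circuit, and it can be computed in time $(TKJ)^C$.

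(ii) Now every stored function is identically $1$. Fix $\xi\in[K]^r$ and start at $(o,0)$. We descend through the circuit so that $M_t=z_{\xi'}+p$ whenever the current gate is used to store a function on $[K]^k$ at $(p,\sigma)$, where $\xi':=(\xi_1,\dots,\xi_k)$. At a disjunction or a copy, any edge with unchanged $M$ attains the envelope. At the disjunction for $\mathsf Q_k$, we choose the substitution of $\xi_k$. At a move, the envelope is attained by going to the moved gate with probability $\alpha\geq\frac12$ and to the auxiliary gate $w$ otherwise, each at its storage point. From auxiliary gates and tests, we continue optimally. This defines an optimal plan. It reaches a test in layer $r+1$ after $2r$ moves, with probability at least $4^{-r}$.

Along this branch, consider $\sigma$ plus the slope of $\ell^t_{\xi'}$. Neither this number nor $z_{\xi'}+p$ changes when a gate is reinterpreted through \eqref{eq:change}. From layer $t-1$ to layer $t$, the number increases by $p+z_{\xi'}=M_t$. It equals $0$ at $o$, and at the test it equals
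\[
 \sigma_\xi:=\sum_{k=1}^r\bigl(r-k+\tfrac32\bigr)\xi_k\rho_k .
\]
Hence $\sum_{t>r+1}M_t=-\sigma_\xi$ on the branch. If $\xi$ and $\tilde\xi$ first differ in position $k$, then
\[
 |\sigma_\xi-\sigma_{\tilde\xi}|\geq\bigl(r-k+\tfrac32\bigr)\Bigl(\rho_k-K\sum_{i>k}\rho_i\Bigr)\geq\frac32\cdot\frac23\rho_k\geq\rho .\qedhere
\]
\end{proof}

\end{document}
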